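# Sharp Accuracy Limits for the Primal-Dual Stochastic Hybrid Approximation Algorithm on Regular Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Lower bounds are proved for the error of the primal-dual stochastic hybrid approximation algorithm of Tinoco De Rubira and Hug. The problems considered are convex and have $n$ variables, $m$ expected-value constraints that are all active, a regular interior solution, and bounded nondegenerate noise. On each such problem, the limit superior of $k$ times a normalized mean squared error of the $k$-th primal iterate is at least $n+m$. A second bound gives an explicit positive gap between the algorithm and sample-average approximation. Both bounds hold for all admissible deterministic step lengths and all admissible initial approximations that are twice differentiable at the solution. Their constants are shown to be sharp on quadratic programs with vanishing constraint noise. On some of these programs, the normalized error of sample-average approximation tends to $n-m$.

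**Keywords** Stochastic Hybrid Approximation · Expected-Value Constraints · Lower Bounds · Asymptotic Efficiency

## 1 Introduction

Planning problems in power systems and finance often limit risk through a constraint on an expected value. Evaluating one scenario may require solving a second-stage problem, so the accuracy obtained from $k$ scenarios is a basic measure of an algorithm.

Two approaches provide the benchmarks for this measure. The first is Sample-Average Approximation (SAA), whose asymptotic covariance is classical [1] [2]. The authors in [3] and [4] show that this covariance is locally minimax optimal. The second is stochastic approximation, which attains the same covariance when its iterates are averaged [4] [5]. Averaging is not needed if the right curvature is used: in [6], the iterates of a stochastic Newton method for deterministic equality constraints are shown to be optimal themselves.

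The hybrid procedure of [7] takes its curvature from a deterministic approximation supplied by the user and corrects only the slopes. In [8], Tinoco De Rubira and Hug combine it with dual stochastic gradient ascent to handle expected-value constraints. They prove convergence of a subsequence under a drift assumption and leave the rate of convergence open. They attribute their good numerical results to accurate initial approximations. This raises the question of how accurate the algorithm can be when the approximations and the step lengths are chosen as well as possible.

In this work, it is shown that no admissible choice matches SAA on a regular problem, in the sense of Assumptions 1–4 below. The asymptotic normalized error is at least $n+m$, and this constant is sharp. On the examples that show sharpness, SAA approaches $n-m$. An active constraint therefore removes one degree of freedom from the error of SAA, but adds one to the error of the hybrid algorithm.

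These bounds hold on each fixed problem, even for approximations designed for it. They do not follow from the minimax bounds in [3] and [4], which SAA attains. The closest earlier result appears to be the example in [3] on which dual averaging has a suboptimal covariance. Worst-case bounds for descent-ascent on nonconvex games with nonincreasing steps are given in [9]. Here the step lengths need not be monotone or of any parametric form.

The main idea comes from control over noisy channels, where stabilization requires a minimum signal power [10] [11]. Lemma 5 is a covariance version of the entropy argument used in that field. The matching construction uses the known device of equalizing damping by a fast rotation [12].

The problem and the SAA benchmark are described in Sections 2 and 3. Section 4 contains the algorithm, the lower bounds, their sharpness and an example. Section 5 treats a Conditional Value-at-Risk (CVaR) constraint, and Section 6 discusses the scope of the results.

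## 2 General Problem

The problem considered is

$$\underset{x\in\mathcal X}{\text{minimize}}\ \ \mathcal F(x):=\mathbb E[F(x,w)]\qquad\text{subject to}\ \ \mathcal G(x):=\mathbb E[G(x,w)]\le 0. \tag{1}$$

Here $\mathcal X\subset\mathbb R^n$ is compact and convex, and $F(\cdot,w)$ and the $m\ge1$ components of $G(\cdot,w)$ are convex. The Lagrangian is $\mathcal L(x,\lambda):=\mathcal F(x)+\lambda^T\mathcal G(x)$, and $\Lambda:=[0,\lambda^{\max}]^m$.

The vector $\hat g(x,w)$ and the rows of the matrix $\hat J(x,w)$ are measurable choices of subgradients of $F(\cdot,w)$ and of the components of $G(\cdot,w)$. Derivatives are taken in $x$, a prime on a function denotes its Jacobian, and $|\cdot|$ is the Euclidean or spectral norm.

**Assumption 1 (Regular Solution)** *Problem (1) has a primal-dual solution $(x^*,\lambda^*)$ in the interior of $\mathcal X\times\Lambda$. The functions $\mathcal F$ and $\mathcal G$ are twice continuously differentiable near $x^*$. The matrix $J:=\mathcal G'(x^*)$ has rank $m$, and*

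$$D:=Q+J^TJ\succ0,\qquad\text{where } Q:=\nabla^2\mathcal L(x^*,\lambda^*).$$

**Assumption 2 (Samples)** *The functions $G$, $\hat g$ and $\hat J$ are bounded. The covariance of $\big(\hat g(x,w)+\hat J(x,w)^T\lambda^*,\ G(x,w)\big)$ is continuous at $x^*$ and positive definite there.*

Assumption 1 gives $\mathcal G(x^*)=0$ and $\nabla\mathcal L(x^*,\lambda^*)=0$. The matrix $D$ is the Hessian of the augmented Lagrangian $\mathcal L+\frac12|\mathcal G|^2$, and $D\succ0$ is equivalent to the usual second-order sufficient condition. The sampled functions may be nonsmooth.

Let $(\xi,\zeta)$ be the random vector of Assumption 2 at $x=x^*$. It has mean zero. Define

$$\Sigma:=\operatorname{Cov}(\xi+J^T\zeta),\qquad W:=D\Sigma^{-1}D,$$

$$\Sigma_0:=\operatorname{Cov}(\xi)-\operatorname{Cov}(\xi,\zeta)\operatorname{Cov}(\zeta)^{-1}\operatorname{Cov}(\zeta,\xi).$$

The weight $W$ measures an error by the change it causes in the gradient of the augmented Lagrangian, relative to the noise in that gradient. The eigenvalues of $D^{-1}\Sigma_0$ are denoted by $0<\sigma_1^2\le\dots\le\sigma_n^2$.

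## 3 Sample-Average Benchmark

Let $(\bar y,\bar\mu)$ solve the linearized optimality conditions

$$Q\bar y+J^T\bar\mu=-\xi,\qquad J\bar y=-\zeta, \tag{2}$$

and let $V:=\operatorname{Cov}(\bar y)$. This is the classical asymptotic covariance of $\sqrt k$ times the error of SAA with $k$ scenarios [1] [2]. The proofs below use only the definition of $V$.

Let the columns of $U_0$ be a basis of $\ker J$ with $U_0^TDU_0=I$. If $\zeta$ is replaced by zero in (2), then $\bar y=-U_0U_0^T\xi$, and hence

$$\operatorname{tr}(DV)=\operatorname{tr}\big(U_0^T\operatorname{Cov}(\xi)\,U_0\big). \tag{3}$$

For $\operatorname{Cov}(\xi)=\sigma^2D$, this equals $(n-m)\sigma^2$.

## 4 Primal-Dual Stochastic Hybrid Approximation Algorithm

The algorithm of [8] starts from deterministic approximations $\mathcal F_0$ and $\mathcal G_0$ and a point $\lambda_0\in\Lambda$. With $\mathcal L_k(x,\lambda):=\mathcal F_k(x)+\lambda^T\mathcal G_k(x)$, its steps are

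$$\begin{aligned}
x_k&=\arg\min\{\mathcal L_k(x,\lambda_k)\mid x\in\mathcal X\},\\
\lambda_{k+1}&=\Pi_\Lambda(\lambda_k+\alpha_k\hat G_k),\\
\mathcal F_{k+1}(x)&=\mathcal F_k(x)+\alpha_k\big(\hat g_k-\nabla\mathcal F_k(x_k)\big)^Tx,\\
\mathcal G_{k+1}(x)&=\mathcal G_k(x)+\alpha_k\big(\hat J_k-\mathcal G_k'(x_k)\big)x.
\end{aligned}\tag{4}$$

Here $\Pi_\Lambda$ is projection, the $w_k$ are independent samples of $w$, and $\hat G_k,\hat g_k,\hat J_k$ are the values of $G,\hat g,\hat J$ at $(x_k,w_k)$. The history $(w_0,\dots,w_{k-1})$ is denoted by $\mathcal H_k$.

Let $y_k:=x_k-x^*$ and $\mu_k:=\lambda_k-\lambda^*$. For a weight $M\succ0$, the asymptotic error of the algorithm is

$$\mathcal R(M):=\limsup_{k\to\infty}\ k\,\mathbb E[y_k^TMy_k].$$

The corresponding quantity for SAA is $\operatorname{tr}(MV)$.

### 4.1 Lower Bounds

It is shown that $\mathcal R(W)\ge n+m$ and $\mathcal R(D)\ge\operatorname{tr}(DV)+2m\sigma_1^2$. Assumptions 1 and 2 and the following two assumptions are in force throughout.

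**Assumption 3 (Initial Approximations)** *The function $\mathcal F_0$ is strongly convex and the components of $\mathcal G_0$ are convex. All are continuously differentiable in $\mathcal X$, and their gradients are differentiable at $x^*$.*

**Assumption 4 (Step Lengths)** *The $\alpha_k\in(0,1)$ are deterministic, $\sum\alpha_k=\infty$, and $\sum\alpha_k^2<\infty$.*

These differ from the corresponding assumptions of [8] in two ways. The steps are deterministic, and a second derivative is required at one point. By Alexandrov's theorem, given convex approximations have such a derivative at almost every point. No drift assumption is made.

Define $H:=\nabla^2\mathcal L_0(x^*,\lambda^*)\succ0$ and

$$A:=\begin{bmatrix}DH^{-1}&J^T\\-JH^{-1}&0\end{bmatrix},\qquad Y:=\begin{bmatrix}H^{-1}&0\end{bmatrix},\qquad \Gamma:=\operatorname{Cov}\begin{bmatrix}-\xi-J^T\zeta\\ \zeta\end{bmatrix}.$$

The smallest eigenvalue $\gamma_0$ of $\Gamma$ is positive. The matrix $A$ is invertible, and (2) gives

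$$V=YA^{-1}\Gamma A^{-T}Y^T. \tag{5}$$

The analysis follows the quantities

$$P_k:=\mathcal G_k'(x^*),\qquad z_k:=-\nabla\mathcal L_k(x^*,\lambda_k),\qquad v_k:=(z_k,\mu_k).$$

The idea is that all $n+m$ coordinates of $v_k$ must shrink like $k^{-1/2}$. The coupling between primal and dual variables preserves volume to first order, so all of this contraction must be paid for by primal error.

There is nothing to prove unless

$$\mathbb E|y_k|^2=O(1/k), \tag{6}$$

so (6) is assumed in Lemmas 1–4.

**Lemma 1** *Almost surely, $x_k\to x^*$, $\lambda_k\to\lambda^*$ and $P_k\to J$.*

*Proof* Write $\mathcal F_k(x)=\mathcal F_0(x)+r_k^Tx$ and $\mathcal G_k(x)=\mathcal G_0(x)+R_kx$. Then

$$\begin{aligned}r_{k+1}&=(1-\alpha_k)r_k+\alpha_k\big(\hat g_k-\nabla\mathcal F_0(x_k)\big),\\ R_{k+1}&=(1-\alpha_k)R_k+\alpha_k\big(\hat J_k-\mathcal G_0'(x_k)\big),\end{aligned} \tag{7}$$

so $r_k$ and $R_k$ are uniformly bounded. Consecutive objectives in (4) are uniformly strongly convex and differ by a function with Lipschitz constant $O(\alpha_k)$. Hence $|x_{k+1}-x_k|=O(\alpha_k)$, as in Lemma 3 of [8], and

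$$\big||y_{k+1}|^3-|y_k|^3\big|=O(\alpha_k|y_k|^2+\alpha_k^3).$$

By (6) and $\sum\alpha_k/k<\infty$, the right-hand side is almost surely summable. Thus $|y_k|$ converges almost surely, and by (6) its limit is zero.

Each recursion in (7) has the form $q_{k+1}=(1-\alpha_k)q_k+\alpha_k(a_k+e_k)$, where $a_k$ converges and $e_k$ is a bounded martingale difference. The tails $s_k:=\sum_{j\ge k}\alpha_je_j$ exist and tend to zero almost surely. Moreover,

$$q_{k+1}+s_{k+1}=(1-\alpha_k)(q_k+s_k)+\alpha_k(a_k+s_k).$$

Since $\sum\alpha_k=\infty$, it follows that $q_k\to\lim a_k$. Therefore $\nabla\mathcal F_k(x_k)\to\nabla\mathcal F(x^*)$, $\mathcal G_k'(x_k)\to J$ and $P_k\to J$.

Eventually $x_k$ is interior, so $\nabla\mathcal F_k(x_k)+\mathcal G_k'(x_k)^T\lambda_k=0$. As $J$ has rank $m$, this gives $\lambda_k\to\lambda^*$. □

The next lemma removes the rare trajectories on which the algorithm is not close to linear.

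**Lemma 2** *For each $\eta\in(0,1)$ there is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\eta$ and the following property. Let $\tilde{\mathbb E}$ denote expectation given $\mathcal E$, and let $\|u\|:=(\tilde{\mathbb E}|u|^2)^{1/2}$. On $\mathcal E$, for all $k$ beyond a deterministic index,*

$$v_{k+1}=(I-\alpha_kA)v_k+\alpha_k(d_k+\omega_k). \tag{8}$$

*Here $d_k$ is $\mathcal H_k$-measurable, $\omega_k$ is $\mathcal H_{k+1}$-measurable, and*

$$\tilde{\mathbb E}[\omega_k\mid\mathcal H_k]=0,\qquad \tilde{\mathbb E}[\omega_k\omega_k^T]\to\Gamma,$$

$$\|Yv_k-y_k\|=o(k^{-1/2}),\qquad \|d_k\|\le o(k^{-1/2})+\delta_k,$$

*for numbers $\delta_k$ with $\sum\delta_k^2<\infty$.*

*Proof* By Egorov's theorem, $\mathcal E$ can be chosen so that the convergence in Lemma 1 is uniform on it. On $\mathcal E$ and for large $k$, the point $x_k$ is interior and the dual projection is inactive. Since $\nabla\mathcal L_k(x_k,\lambda_k)=0$ and $\mathcal L_k-\mathcal L_0$ is linear in $x$,

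$$z_k=\nabla\mathcal L_0(x_k,\lambda_k)-\nabla\mathcal L_0(x^*,\lambda_k)=Hy_k+o(|y_k|) \tag{9}$$

uniformly on $\mathcal E$. Together with (6), this proves the estimate for $Yv_k-y_k$.

Equations (4) give exactly $v_{k+1}=v_k+\alpha_kb_k$ on $\mathcal E$ for large $k$, where

$$b_k:=\begin{bmatrix}-\hat g_k-\hat J_k^T\lambda_k-P_{k+1}^T\hat G_k\\ \hat G_k\end{bmatrix}.$$

The vectors $b_k$ are defined and uniformly bounded on the whole probability space, and $P_{k+1}-P_k=O(\alpha_k)$ everywhere. Uniformly on $\mathcal E$,

$$\nabla\mathcal L(x_k,\lambda_k)=Qy_k+J^T\mu_k+o(|y_k|),\qquad \mathcal G(x_k)=Jy_k+o(|y_k|).$$

These expansions, (9) and Assumption 2 imply that, uniformly on $\mathcal E$,

$$\mathbb E[b_k\mid\mathcal H_k]=-Av_k+o(|y_k|)+O(\alpha_k),\qquad \mathbb E[b_kb_k^T\mid\mathcal H_k]\to\Gamma. \tag{10}$$

It remains to account for the conditioning. Let $\pi_k:=\mathbb P(\mathcal E\mid\mathcal H_k)$. Given $\mathcal E$ and $\mathcal H_k$, the law of $w_k$ has density $\pi_{k+1}/\pi_k$ with respect to its original law. Let $\tau_k$ be the $L^1$ distance between these two laws. Pinsker's inequality gives

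$$\tau_k^2\le2\,\tilde{\mathbb E}[\log(\pi_{k+1}/\pi_k)\mid\mathcal H_k].$$

Since $\pi_0=\mathbb P(\mathcal E)$ and $\pi_k\le1$, telescoping yields

$$\sum_k\|\tau_k\|^2\le2\log(1/\mathbb P(\mathcal E))<\infty.$$

Replacing $\mathbb E$ with $\tilde{\mathbb E}$ changes each conditional moment in (10) by $O(\tau_k)$. The lemma follows with $d_k:=\tilde{\mathbb E}[b_k\mid\mathcal H_k]+Av_k$, $\omega_k:=b_k-\tilde{\mathbb E}[b_k\mid\mathcal H_k]$ and $\delta_k=O(\alpha_k+\|\tau_k\|)$. □

**Lemma 3** *In the setting of Lemma 2, $\|v_k\|=O(k^{-1/2})$.*

*Proof* The bound for $z_k$ follows from (6) and (9), so only $\mu_k$ has to be treated. Equation (8) can be written as

$$v_{j+1}=v_j-\alpha_j\begin{bmatrix}J^T\mu_j\\0\end{bmatrix}+\alpha_j(\omega_j+f_j),\qquad \|f_j\|\le O(j^{-1/2})+\delta_j.$$

For large $k$, let $l$ be the first index with $h:=\sum_{j=k}^{l-1}\alpha_j\ge1$. Then $h<2$. Put

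$$L_j:=\Big[\,I\quad -\textstyle\sum_{i=j+1}^{l-1}\alpha_i\,J^T\Big],\qquad \nu^2:=\sum_{j=k}^{l-1}\alpha_j^2.$$

Summing the recursion gives

$$-hJ^T\mu_k+\sum_{j=k}^{l-1}\alpha_jL_j\omega_j=z_l-z_k-\sum_{j=k}^{l-1}\alpha_jL_jf_j.$$

The terms on the left are orthogonal under $\tilde{\mathbb E}$. For large $k$, the squared norm of that side is therefore at least $\|J^T\mu_k\|^2+\gamma_0\nu^2/2$.

The $L_j$ are uniformly bounded, and $\sum_{j=k}^{l-1}\alpha_j\delta_j\le\nu(\sum_{j\ge k}\delta_j^2)^{1/2}$. Hence the squared norm of the right side is at most $O(1/k)+o(1)\nu^2$. It follows that $\|J^T\mu_k\|^2=O(1/k)$, and $J^T$ is injective. □

**Lemma 4** *In the setting of Lemma 2, let $M_k:=\tilde{\mathbb E}[v_kv_k^T]$ and $T_k:=I-\alpha_kA$. For all large $k$, $M_k\succ0$ and*

$$M_{k+1}\succeq(1-t_k)\,T_kM_kT_k^T+(1-\eta)\,\alpha_k^2\,\Gamma, \tag{11}$$

*where $t_k\in(0,1)$ is bounded by $o(1/k)$ plus a summable sequence.*

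*Proof* Let $t_k:=2\|d_k\|^2/(\eta\gamma_0)+k^{-2}$. For vectors $a,b$ and $t>0$,

$$(a+b)(a+b)^T\succeq(1-t)aa^T-t^{-1}bb^T.$$

Apply this with $a=T_kv_k$, $b=\alpha_kd_k$ and $t=t_k$, and note that $t_k^{-1}\tilde{\mathbb E}[d_kd_k^T]\preceq\frac\eta2\Gamma$. The vector $\omega_k$ is uncorrelated with $a+b$, and its covariance is eventually at least $(1-\frac\eta2)\Gamma$. This gives (11), which implies $M_{k+1}\succ0$. □

**Lemma 5** *Let $C\succ0$ and $S\succ0$. Let $T$ be square, and let $B$ and $U$ have compatible sizes. Then $C^+:=(T-BU)C(T-BU)^T+BSB^T$ satisfies*

$$\det C^+\ge(\det T)^2\,\det C\,\exp\big(-\operatorname{tr}(S^{-1}UCU^T)\big).$$

*Proof* Let $v$ and $e$ be uncorrelated random vectors with covariances $C$ and $S$, and let $u:=Uv+e$. Then $C^+=\operatorname{Cov}(Tv-Bu)$. The linear map $(v,e)\mapsto(Tv-Bu,u)$ has determinant $\det T$.

By Fischer's inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. Hence

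$$(\det T)^2\det C\,\det S\le\det C^+\,\det(S+UCU^T).$$

The last factor is at most $\det S\,\exp\operatorname{tr}(S^{-1}UCU^T)$. □

**Lemma 6** *Let $S\succ0$ be $n\times n$, let $L$ be $m\times n$, and put $\bar L:=\begin{bmatrix}I\\L\end{bmatrix}$. Suppose that $\Gamma^\circ:=\Gamma-\bar LS\bar L^T\succeq0$. With $W_S:=DS^{-1}D$ and $V^\circ:=YA^{-1}\Gamma^\circ A^{-T}Y^T$,*

$$\mathcal R(W_S)\ge n+m+\operatorname{tr}(W_SV^\circ).$$

*Proof* It may be assumed that $\mathcal R(W_S)$ is finite, so that (6) holds. Fix $\eta\in(0,1)$ and a large index $K$. Starting from $C_K=C^\circ_K=M_K/2$, define

$$\begin{aligned}C_{k+1}&=(1-t_k)T_kC_kT_k^T+\alpha_k^2\,\bar LS\bar L^T,\\ C^\circ_{k+1}&=(1-t_k)T_kC^\circ_kT_k^T+\alpha_k^2\,\Gamma^\circ.\end{aligned}$$

Lemma 4 and induction give

$$M_k\succeq(1-\eta)(C_k+C^\circ_k). \tag{12}$$

The two sequences are bounded below separately.

For the first, write

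$$A=A_0+\bar LDY,\qquad A_0=\begin{bmatrix}0&J^T\\-(J+LD)H^{-1}&0\end{bmatrix}.$$

Since $\operatorname{tr}A_0=0$, it holds that $\det(I-\alpha_kA_0)=1+O(\alpha_k^2)$. Apply Lemma 5 with $T=I-\alpha_kA_0$, $B=\alpha_k\bar L$, $U=DY$ and $C=(1-t_k)C_k$. It shows that every $C_k$ is positive definite and that

$$\log\det C_{k+1}\ge\log\det C_k-O(\alpha_k^2+t_k)-\operatorname{tr}(W_SYC_kY^T).$$

By (12) and Lemma 3, $\log\det C_N\le-(n+m)\log N+O(1)$. Also, $\sum_{k=K}^{N-1}(\alpha_k^2+t_k)=o(\log N)$. Summation gives

$$\sum_{k=K}^{N-1}\operatorname{tr}(W_SYC_kY^T)\ge\big(n+m-o(1)\big)\log N. \tag{13}$$

For the second sequence, a Gauss–Markov argument is used. Let $\bar V:=A^{-1}\Gamma^\circ A^{-T}$, so that $\alpha_k^2\Gamma^\circ=(I-T_k)\bar V(I-T_k)^T$. Choose $n_K>0$ with $C^\circ_K\succeq\bar V/n_K$, and let $n_{k+1}:=n_k/(1-t_k)+1$. For $p>0$, the inequality $|a|^2/p+|b|^2\ge|a+b|^2/(p+1)$ gives

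$$p^{-1}T_k\bar VT_k^T+(I-T_k)\bar V(I-T_k)^T\succeq\bar V/(p+1).$$

Taking $p=n_k/(1-t_k)$ shows by induction that $C^\circ_k\succeq\bar V/n_k$.

For each $\theta\in(0,1)$, the bound on $t_k$ in Lemma 4 implies

$$\prod_{i=j}^{k-1}(1-t_i)^{-1}\le(1+\theta)(k/j)^\theta$$

for all large $j$ and all $k\ge j$. Unrolling the recursion for $n_k$ then gives $n_k\le O(k^\theta)+k(1+\theta)/(1-\theta)$. Thus $\limsup n_k/k\le1$, and

$$\sum_{k=K}^{N-1}\operatorname{tr}(W_SYC^\circ_kY^T)\ge\big(\operatorname{tr}(W_SV^\circ)-o(1)\big)\log N. \tag{14}$$

On the other hand, Lemma 2 and $\mathbb P(\mathcal E)\ge1-\eta$ give

$$\operatorname{tr}(W_SYM_kY^T)=\tilde{\mathbb E}[y_k^TW_Sy_k]+o(1/k)\le\frac{\mathcal R(W_S)+o(1)}{(1-\eta)\,k}.$$

Summing this and using (12)–(14) yields $\mathcal R(W_S)\ge(1-\eta)^2\big(n+m+\operatorname{tr}(W_SV^\circ)\big)$. The result follows by letting $\eta\to0$. □

**Theorem 1** *Under Assumptions 1–4, the primal iterates of algorithm (4) satisfy*

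$$\mathcal R(W)\ge n+m \tag{15}$$

*and*

$$\mathcal R(D)\ge\operatorname{tr}(DV)+2m\sigma_1^2. \tag{16}$$

*Proof* For (15), apply Lemma 6 with $S=\Sigma$ and $L=\Gamma_{21}\Sigma^{-1}$, where $\Gamma_{21}$ is the lower left block of $\Gamma$. The only nonzero block of $\Gamma^\circ$ is then a Schur complement of $\Gamma$. Hence $\Gamma^\circ\succeq0$ and $V^\circ\succeq0$.

For (16), take $S=\sigma_1^2D$ and $L=0$. The Schur complement of the lower right block of $\Gamma$ is $\Sigma_0\succeq S$, so again $\Gamma^\circ\succeq0$. By (5), $V-V^\circ$ is the covariance produced by (2) when $\zeta=0$ and $\operatorname{Cov}(\xi)=\sigma_1^2D$. Equation (3) gives $\operatorname{tr}(DV^\circ)=\operatorname{tr}(DV)-(n-m)\sigma_1^2$. Since $W_S=D/\sigma_1^2$, Lemma 6 reads

$$\mathcal R(D)\ge(n+m)\sigma_1^2+\operatorname{tr}(DV)-(n-m)\sigma_1^2,$$

which is (16). □

### 4.2 Sharpness

Fix any $Q\succeq0$ and any $J$ of rank $m$ with $D=Q+J^TJ\succ0$, and fix any $\Xi\succ0$. Let $\mathcal X$ be the unit ball, let $\lambda^{\max}=2$, and let $w=(w^{(1)},w^{(2)})$ be uniform on $\{-1,1\}^{n+m}$. For $s,\beta\in(0,1]$, consider

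$$\begin{aligned}F(x,w)&=\tfrac12x^TQx-\mathbf 1^TJx+\xi^Tx,&\quad \xi&=s\,\Xi^{1/2}w^{(1)},\\ G(x,w)&=Jx+\zeta,& \zeta&=s\beta\,w^{(2)},\end{aligned} \tag{17}$$

where $\mathbf 1$ is the vector of ones. Assumptions 1 and 2 hold with $x^*=0$, $\lambda^*=\mathbf 1$ and $\Sigma_0=s^2\Xi$. For small $s$, the SAA solution satisfies (2) with averaged noise, so its covariance is exactly $V/k$.

The algorithm is run with

$$\mathcal F_0(x)=\tfrac12x^THx-\mathbf 1^TJx,\qquad\mathcal G_0(x)=Jx,\qquad\lambda_0=\mathbf 1,\qquad\alpha_k=\frac{c}{k+k_0}. \tag{18}$$

**Lemma 7** *Let $H\succ0$ and $c>0$ be such that all eigenvalues of $B:=cA-\frac12I$ have positive real part. If $k_0$ is large enough and $s$ is small enough, then for all $\beta\in(0,1]$ the choice (18) gives $x_k=Yv_k$ and*

$$k\,\mathbb E[v_kv_k^T]\to c^2\int_0^\infty e^{-tB}\,\Gamma\,e^{-tB^T}dt. \tag{19}$$

*Proof* As long as the boundaries of $\mathcal X$ and $\Lambda$ are not reached, $x_k=Yv_k$ and

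$$v_{k+1}=(I-\alpha_kA)v_k+\alpha_k\omega_k,\qquad v_0=0.$$

Here the $\omega_k$ are independent and centered, have covariance $\Gamma$, and are of size $O(s)$. In a Lyapunov norm for $A$, the matrix $I-\alpha A$ has norm at most $1-\rho\alpha$ for some $\rho>0$ and all small $\alpha$. For large $k_0$, induction gives $v_k=O(s)$ uniformly in $k$. For small $s$, the boundaries are therefore never reached.

The matrices $Z_k:=(k+k_0)\mathbb E[v_kv_k^T]$ then satisfy

$$Z_{k+1}=Z_k+\frac{c^2\Gamma-BZ_k-Z_kB^T}{k+k_0}+O\Big(\frac{1+|Z_k|}{(k+k_0)^2}\Big).$$

The map $Z\mapsto BZ+ZB^T$ has its spectrum in the open right half-plane. Hence $Z_k$ tends to the solution of $BZ+ZB^T=c^2\Gamma$, which is the matrix in (19). □

**Theorem 2** *For each $\varepsilon>0$ there are $H\succ0$, $c$ and $k_0$ such that (18) satisfies Assumptions 3 and 4 and, on problem (17) with all sufficiently small $s$ and $\beta$,*

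$$\mathcal R(D)\le\operatorname{tr}(DV)+(2+\varepsilon)(\sigma_1^2+\dots+\sigma_m^2).$$

*If $\Xi=D$, they can be chosen so that also*

$$\mathcal R(W)\le n+m+\varepsilon,\qquad \operatorname{tr}(WV)\le n-m+\varepsilon.$$

*Proof* The limit (19) and the matrices $V$ and $\Sigma$ are proportional to $s^2$ and continuous at $\beta=0$. It is therefore enough to evaluate these formulas at $s=1$ and $\beta=0$.

Choose an $n\times m$ matrix $U_1$ with $U_1^TDU_1=I$ and $JU_1$ invertible. Such matrices are dense among those with $U_1^TDU_1=I$. Thus $\operatorname{tr}(U_1^T\Xi U_1)$ can be made arbitrarily close to $\sigma_1^2+\dots+\sigma_m^2$. After rotating the columns of $U_1$, it holds that $JU_1=\Psi\Delta$ with $\Psi$ orthogonal and $\Delta$ positive diagonal. Define $H$ by

$$[U_0\ \,U_1]^T\,H\,[U_0\ \,U_1]=\operatorname{diag}\big(cI,\ \tfrac c2I\big).$$

Use the coordinates $(a,b,p)$ given by $x=U_0a+U_1b$ and $p=\sqrt{2/c}\,\Psi^T\mu$, and let $\Phi:=U_0^TDU_1$. In these coordinates $B=\frac12I+B_0+\sqrt{2c}\,\Theta$, where

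$$B_0=\begin{bmatrix}0&\Phi&0\\2\Phi^T&I&0\\0&0&-I\end{bmatrix},\qquad\Theta=\begin{bmatrix}0&0&0\\0&0&\Delta\\0&-\Delta&0\end{bmatrix}.$$

The matrix $c^2\Gamma$ becomes the covariance of $u:=(U_0^T\xi,\ 2U_1^T\xi,\ 0)$.

The matrix $e^{t\Theta}$ fixes $a$ and rotates each pair $(b_i,p_i)$ at a nonzero speed. Hence the time average of $e^{t\Theta}B_0e^{-t\Theta}$ is zero. This average is the orthogonal projection of $B_0$ on the kernel of the skew-adjoint map $Z\mapsto\Theta Z-Z\Theta$. Consequently, $B_0=\Theta Z-Z\Theta$ for some $Z$ independent of $c$.

With $P:=I+Z/\sqrt{2c}$, it follows that

$$PBP^{-1}=\tfrac12I+\sqrt{2c}\,\Theta+O(c^{-1/2}).$$

Since $\Theta$ is skew-symmetric, variation of constants gives, for large $c$ and uniformly in $t\ge0$,

$$e^{-tB}=e^{-t/2}e^{-t\sqrt{2c}\,\Theta}+O(c^{-1/2}e^{-t/4}).$$

In particular, Lemma 7 applies.

The vector $e^{-t\sqrt{2c}\,\Theta}u$ has components $a=U_0^T\xi$ and $b_i=2\cos(\sqrt{2c}\,\Delta_{ii}t)(U_1^T\xi)_i$. As $c\to\infty$, the integrals of these cosines and of their squares against $e^{-t}$ tend to $0$ and $1/2$, respectively. Since $x^TDx=|a|^2+2a^T\Phi b+|b|^2$, the value of $\mathcal R(D)$ given by (19) tends to

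$$\operatorname{tr}(U_0^T\Xi U_0)+2\operatorname{tr}(U_1^T\Xi U_1).$$

By (3), the first term is $\operatorname{tr}(DV)$. If $\Xi=D$, then $W=D$ and the two terms are $n-m$ and $2m$. The theorem follows by choosing $U_1$, then $c$, then $k_0$, and finally bounds on $\beta$ and $s$. □

Neither the constant $n+m$ in (15) nor the constant $2m$ in (16) can therefore be increased, for any $1\le m\le n$. With a single constraint, (16) is sharp in the limit of small constraint noise for every $Q$, $J$ and $\Xi$. For $n=m$, the ratio of the best error of the algorithm to that of SAA is unbounded over the family (17).

### 4.3 Illustrative Example

The quadratic program in Section 5.3 of [8] has $Q=2I$ and $J=[-0.5\ \ {-1}]$. Consider (17) with these matrices and $\Xi=D$. Run the algorithm with the exact functions as initial approximations and with steps of the form used in [8], that is, with $H=Q$ and $c=1$.

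Let $\theta:=JQ^{-1}J^T=5/8$, and take $U_1$ to be $D$-orthogonal to $U_0$. As $\beta\to0$, the coordinate $a$ contributes $1$ to $\mathcal R(W)$. The coordinates $(b,\ U_1^TJ^T\mu)$ have drift matrix and normalized noise covariance

$$\begin{bmatrix}1+\theta&1+\theta\\-\theta/(1+\theta)&0\end{bmatrix},\qquad\begin{bmatrix}(1+\theta)^2&0\\0&0\end{bmatrix}.$$

The eigenvalues of the drift matrix are $1$ and $\theta>1/2$, so Lemma 7 applies. Solving the Lyapunov equation gives the contribution $(1+\theta)^2/(2\theta-1)=169/16$. Table 1 shows that the exact functions are far from being the best initial approximations in this example.

**Table 1** Asymptotic normalized errors as $\beta\to0$, for small $s$ and large $k_0$

| method | error |
|---|---|
| SAA | $1$ |
| algorithm (4), infimum over approximations and step lengths | $3$ |
| algorithm (4), exact functions and $\alpha_k=1/(k+k_0)$ | $185/16\approx11.6$ |

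## 5 Application: Risk-Averse Reserve Sizing

Consider buying a reserve $p$ that must cover the CVaR at level $\gamma\in(0,1)$ of a bounded random shortfall $Z$. Suppose that $Z$ has a continuous positive density $f$ near its $\gamma$-quantile $q^*$. The unit price $\chi$ is bounded and independent of $Z$, with mean one and positive variance.

The formulation of [13] gives problem (1) with $x=(p,q)$ and

$$F(x,w)=\chi p,\qquad G(x,w)=\varrho\,\big[(1-\gamma)(q-p)+(Z-q)_+\big].$$

The factor $\varrho>0$ is an arbitrary scaling of the constraint. The solution is $x^*=(\mathrm{CVaR}_\gamma(Z),q^*)$ with $\lambda^*=1/(\varrho(1-\gamma))$, and $\mathcal X\times\Lambda$ is taken to contain it in its interior. Then

$$J=[-\varrho(1-\gamma)\ \ 0],\qquad Q=\operatorname{diag}\Big(0,\frac{f(q^*)}{1-\gamma}\Big),\qquad \xi=\Big(\chi-1,\ 1-\frac{1\{Z>q^*\}}{1-\gamma}\Big).$$

Assumption 1 holds. No nontrivial linear combination of $\chi$, $1\{Z>q^*\}$ and $(Z-q^*)_+$ is constant, and $Z$ has no atom at $q^*$, so Assumption 2 holds as well.

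From (2), $D\bar y=-(0,\xi_2)-J^T\zeta$. Hence

$$\xi+J^T\zeta=-D\bar y+(\chi-1,\,0)$$

is a sum of independent terms, and $DVD\preceq\Sigma$. This and Theorem 1 give

$$\operatorname{tr}(WV)\le2,\qquad\mathcal R(W)\ge3.$$

The asymptotic normalized error of the hybrid algorithm is thus at least $3/2$ times that of SAA. This holds for every such distribution, every risk level, every scaling $\varrho$ with its associated weight $W$, and all choices allowed by Assumptions 3 and 4.

## 6 Conclusions

On regular problems, tuning the initial approximations and the deterministic step lengths cannot give the primal-dual stochastic hybrid approximation algorithm the accuracy of SAA. Under Assumptions 1–4, its asymptotic normalized error is at least $n+m$, and its excess over SAA with the weight $D$ is at least $2m\sigma_1^2$. Both constants are sharp.

The bounds count scenarios rather than computing time or memory, so they are consistent with the timings reported in [8]. They concern the iterates themselves, and averaged iterates as in [5] are not subject to them. Solutions on the boundary of $\mathcal X$, inactive constraints and sample-dependent step lengths have not been treated. The exact optimal error at a fixed positive level of constraint noise also remains to be determined.
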